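Claude

*Autonomous unpublished manuscript*

Research Article

# Lower Bounds and Critical Noise Sample Sizes for Data-Driven Self-Consistent Deconvolution with Super Smooth Errors

We study the self-consistent deconvolution estimator with its data-driven half-interval truncation rule, based on $n$ contaminated observations and a noise sample of size $M$. The target density is square integrable, the observations have a moment of some positive order, and the error is super smooth of order $\beta$. When $\beta>1$, as for normal errors, we prove that the mean integrated square error is at least $n^{-1/2-o(1)}$ for every such density and every choice of $M$. We also find the exact risk exponent when the characteristic function of the target has no zeros and decays exponentially with the same order as that of the error. The bound is then attained at $M\approx\sqrt n$ if the target is at least as smooth as the error, and polynomially larger noise samples increase the risk. For any $\beta>0$, if the characteristic function of the target has no zeros and decays like $\exp\{-o(t^\beta)\}$, the integrated square error tends to zero in probability if and only if $M\to\infty$ and $M=o(n/(\log n)^{1/\beta})$.

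## 1. Introduction

Suppose that $Y_1,\ldots,Y_n$ are independent copies of

$$Y=X+\varepsilon, \tag{1}$$

where $X$ and $\varepsilon$ are independent, and that the density $f$ of $X$ is to be estimated. For a known error distribution, optimal rates were obtained by Carroll and Hall [1], Fan [2], and Butucea and Tsybakov [3], among others.

An unknown error distribution can be learned from an independent noise sample of size $M$. Neumann [4] inverted the empirical characteristic function of this sample wherever its modulus is at least $M^{-1/2}$. Johannes [5] established minimax rates, and Comte and Lacour [6] and Kappus and Mabon [7] selected the cutoff by penalization. In these works the noise sample contributes a term to the risk bound that decreases with $M$, and the question is how large $M$ must be.

Zhang et al. [8] combined Neumann's inverse with the self-consistent estimator of Bernacchia and Pigolotti [9], which imitates the optimal kernel of Watson and Leadbetter [10]. Their theorems use a deterministic truncation parameter and restrict $M$ only from below. Their algorithm, following [9], chooses the parameter from $Y_1,\ldots,Y_n$, so that half of the frequencies below it pass a threshold. In their simulations the estimated error distribution sometimes gave a smaller risk than the true one, and they suggested Neumann's truncation as the cause; a similar observation appears in [6].

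Among the procedures with proved guarantees, the closest is that of Duval and Kappus [11]. They also choose the cutoff from the contaminated sample alone, and they obtain an oracle inequality up to a logarithmic factor. However, they assume a known error, use a threshold of order $\sqrt{\log n/n}$, cap the cutoff, and bound the estimated characteristic function by one. Their result does not apply to the algorithm of [8].

Here we determine how far the results of [8] extend to the data-driven estimator when the error is super smooth of order $\beta$. Throughout, $f$ is square integrable and $Y$ has a moment of positive order. We find that $M$ acts as a smoothing parameter and must also be restricted from above.

For $\beta>1$ and polynomially growing $M$, the mean integrated square error (MISE) is at least $n^{-o(1)}(M^{-1}+M/n)$, however smooth $f$ is. No choice of $M$ gives a rate better than $n^{-1/2-o(1)}$. When the characteristic function of $f$ has no zeros and decays regularly, we obtain the exact exponent for each polynomial growth rate of $M$. When its decay is also slower than that of every super smooth law of order $\beta$, we find the exact range of $M$ that gives consistency in probability, for every $\beta>0$. We have not found such lower bounds or upper thresholds for $M$ in the literature.

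The main lower bound comes from samples whose empirical characteristic function stays above the threshold for too long. We bound the probability of this event by a change of measure, a standard device for persistence probabilities [12]. That rare overshoots of a data-driven cutoff can dominate the risk in an inverse problem was emphasized by Cavalier and Golubev [13] for unbiased risk estimation.

Section 2 defines the estimator and states the results. Section 3 applies them to the two designs with normal errors used in [8]. All proofs are in the Appendix.

## 2. Methodology and the Main Results

*2.1. The Estimator and the Truncation Rules.* Write $x\wedge y=\min(x,y)$ and $\phi_g(t)=\int e^{\mathrm itx}g(x)\,dx$. Let $\|\cdot\|$ be the $L^2$ norm, and let $|A|$ be the Lebesgue measure of a set $A$. The characteristic functions of $\varepsilon$ and $Y$ are $\phi_\varepsilon$ and $\phi_Y=\phi_f\phi_\varepsilon$. Put

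$$\Delta(t)=\frac1n\sum_{j=1}^ne^{\mathrm itY_j},\qquad B=\Big\{t:|\Delta(t)|^2\ge\frac{4(n-1)}{n^2}\Big\}. \tag{2}$$

The self-consistent estimator of $\phi_Y$ is

$$\widehat\phi_Y(t)=\frac{n\Delta(t)}{2(n-1)}\Bigg(1+\sqrt{1-\frac{4(n-1)}{n^2|\Delta(t)|^2}}\Bigg)I_B(t). \tag{3}$$

Let $\widehat\phi_\varepsilon$ be the empirical characteristic function of the noise sample, and set

$$W(t)=\frac{I\{|\widehat\phi_\varepsilon(t)|\ge M^{-1/2}\}}{\widehat\phi_\varepsilon(t)}. \tag{4}$$

We include a known error distribution as the case $M=\infty$, with $W=1/\phi_\varepsilon$. A cutoff $\widehat T$ is a finite nonnegative random variable, which may depend on both samples. The estimator of [8] and its loss are

$$\widetilde f(x)=\frac1{2\pi}\int_{-\widehat T}^{\widehat T}e^{-\mathrm itx}\,\widehat\phi_Y(t)W(t)\,dt,\qquad L(\widehat T)=\|\widetilde f-f\|^2. \tag{5}$$

Let $D(T)=|B\cap[0,T]|/T$ be the fraction of accepted frequencies. We single out two cutoffs:

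$$\widetilde t=\inf\{T\in\mathcal G:D(T)\le1/2\},\qquad \widehat t=\inf\{t>0:t\notin B\}. \tag{6}$$

The first is the *half-interval rule*. Here $\mathcal G=\{q^k\pi/(Y_{(n)}-Y_{(1)}):k=0,1,\ldots\}$, where $1<q\le3/2$ and $Y_{(n)}-Y_{(1)}$ is the sample range. This is the algorithm of [8], which uses $q=1.2$; we read its stopping condition as the first time the accepted fraction falls to one half or below. We also allow $\mathcal G=(0,\infty)$, as in [9], and then write $q=1$.

The second cutoff stops at the first rejected frequency, as in O'Brien et al. [14]. Clearly $\widehat t\le\widetilde t$.

The error is assumed to be super smooth of order $\beta>0$. That is, for some $b,d_0,d_1>0$ and $\beta_0\in\mathbb R$,

$$d_0\le|\phi_\varepsilon(t)|\,(1+t^2)^{\beta_0/2}\exp(b|t|^\beta)\le d_1,\qquad t\in\mathbb R. \tag{7}$$

Some statements use one of two further conditions. The *half-plane condition* requires $t_1>0$ and $\vartheta,y_0\in\mathbb R$ such that

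$$\phi_Y(t)\ne0\quad(0\le t\le t_1),\qquad \operatorname{Re}\{e^{-\mathrm i(\vartheta+ty_0)}\phi_Y(t)\}\ge0\quad(t\ge t_1). \tag{8}$$

It holds whenever $Y$ is symmetric about a point $y_0$, with $\vartheta=\pi/2$. It also holds for a gamma density with normal errors. The *regular decay condition* is

$$\phi_f\text{ has no real zeros},\qquad \lim_{t\to\infty}\frac{-\log|\phi_f(t)|}{t^\beta}=a\in[0,\infty). \tag{9}$$

Under (9) we put $t_n=\{\log n/(2a+2b)\}^{1/\beta}$. Finally, define

$$\rho(M)=\int_0^\infty\frac{|\phi_f|^2}{1+M|\phi_\varepsilon|^2}\,dt,\qquad R_n^*=\frac1\pi\int_0^\infty\frac{|\phi_f|^2(1-|\phi_Y|^2)}{1+(n-1)|\phi_Y|^2}\,dt. \tag{10}$$

By formula (11) of [8], $R_n^*$ is the MISE of the optimal kernel, which uses both $|\phi_f|$ and $\phi_\varepsilon$. Note that $\rho(M)\ge c/M$ for some $c>0$, and that $\rho(M)\to0$ as $M\to\infty$.

*2.2. Mean Integrated Square Error.* The regularity conditions (A1) and (A2), listed in the Appendix, say that $f\in L^2$ and that $Y$ has a moment of positive order. For the half-interval rule, our first result needs nothing else about $f$.

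**Theorem 1.** *Assume (A1), (A2), and (7) with $\beta>1$. Let the cutoff satisfy one of the following conditions.*

(a) *$\widehat T\ge\widetilde t$.*

(b) *$\widehat T\ge\widehat t$, and (8) holds.*

*There are positive constants $c,C,K_0,n_0$, depending only on the laws of $X$ and $\varepsilon$, such that, for $n\ge n_0$ and $1\le M\le\infty$,*

$$P\{L(\widehat T)\ge c\rho(M)\}\ge c, \tag{11}$$

*and, whenever $K_0\le K\le M\wedge\exp(n^{1/4})$,*

$$P\Big\{L(\widehat T)\ge\frac Kn\Big\}\ge\exp\{-C(\log K)^{1/\beta}(\log\log K)^3\}. \tag{12}$$

*Consequently,*

$$\inf_{1\le M\le\infty}E\{1\wedge L(\widehat T)\}\ge n^{-1/2-o(1)},\qquad \inf_{n\le M\le\infty}E\{1\wedge L(\widehat T)\}\ge n^{-o(1)}. \tag{13}$$

Since (13) concerns a bounded loss, the barrier is not produced by a few enormous errors. The next theorem shows that the exponent $1/2$ is sharp and identifies the best noise sample size.

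**Theorem 2.** *Assume (A1), (A2), (7) with $\beta>1$, and (9). Let $\widehat T=\widetilde t$; if (8) holds, $\widehat T$ may be any cutoff between $\widehat t$ and $\widetilde t$. If $\log M/\log n\to\mu\in(0,\infty)$, then*

$$E\,L(\widehat T)=n^{o(1)}\Big(M^{-(1\wedge(a/b))}+\frac Mn\Big). \tag{14}$$

*Moreover, with $\nu=\min\{1/2,\,a/(a+b)\}$,*

$$\inf_{1\le M\le\infty}E\,L(\widehat T)=n^{-\nu+o(1)}=n^{o(1)}\max\{R_n^*,\,n^{-1/2}\}, \tag{15}$$

*and $M=\lceil n^{1-\nu}\rceil$ attains this rate.*

Thus, when $a>0$, a noise sample of the right size gives a polynomial rate, whereas the true error distribution gives none. The exponent of the optimal kernel can be reached exactly when $a\le b$.

*Remark 3.* The barrier does not extend to any $\beta<1$. Take $\phi_f(t)=e^{-a|t|^\beta}$ and $\phi_\varepsilon(t)=e^{-b|t|^\beta}$ with $\beta<1$ and $a\ge b$, and let $M=n$. We show in the Appendix that $E\,L(\widetilde t)\le n^{-1+60b/(a+b)+o(1)}$, which is close to $n^{-1}$ for large $a/b$. We do not settle the case $\beta=1$.

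*2.3. Convergence in Probability.* The proof of (12) uses rare events. When $a=0$, a large noise sample is harmful with nonvanishing probability, and the critical size can be found exactly. This case includes the square integrable gamma densities and the double exponential density. Set

$$\kappa=\frac{2(1-e^{-4})}{1-2e^{-4}},\qquad r_0=\int_4^\infty\frac{(\sqrt w+\sqrt{w-4})^2}{4}e^{-w}dw,\qquad r_1=\int_1^\infty\frac{e^{-w}}w\,dw. \tag{16}$$

Numerically, $\kappa\approx2.038$, $r_0\approx0.0464$, and $r_1\approx0.2194$.

**Theorem 4.** *Assume (A1), (A2), (7) with any $\beta>0$, and (9) with $a=0$. Let $M=M_n\in\{1,2,\ldots,\infty\}$.*

(a) *$L(\widetilde t)\xrightarrow{P}0$ if and only if $M\to\infty$ and $M=o(n/(\log n)^{1/\beta})$.*

(b) *One has $\kappa-o_P(1)\le\widetilde t/t_n\le q\kappa+o_P(1)$. If $Mt_n/n\to\lambda\in(0,\infty)$, then*

$$L(\widetilde t)=\frac{\lambda r_0r_1}{\pi}\Big(\frac{\widetilde t}{t_n}-1\Big)+o_P(1). \tag{17}$$

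(c) *Suppose that $t^\alpha|\phi_f(t)|$ has a finite positive limit as $t\to\infty$, where $\alpha>1/2$. If $\log M/\log n\to1$ and $M=o(n/(\log n)^{2\alpha/\beta})$, then $L(\widetilde t)/R_n^*\xrightarrow{P}1$.*

One might hope to remove the upper restriction on $M$ by stopping sooner. Under the conditions below, stopping at the very first rejected frequency removes only its logarithmic factor.

**Theorem 5.** *Assume (A1), (A2), (7) with $\beta>1$, and (8). Suppose that $|\phi_f(t)|\ge c_0(1+|t|)^{-\alpha}$ for some $c_0,\alpha>0$ and all $t$. If $L(\widehat T)\xrightarrow{P}0$ for some cutoff $\widehat T\ge\widehat t$, then $M\to\infty$ and $M=o(n)$. Conversely, these two conditions imply $L(\widehat t)\xrightarrow{P}0$.*

*Remark 6.* These are lower bounds for the estimator (5), not minimax bounds. They do not contradict the theorems of [8], whose deterministic cutoffs use the decay of $\phi_\varepsilon$. Like those theorems, they concern the estimator before any correction for nonnegativity.

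## 3. Application to Two Examples

We take the two designs of [8] with $\varepsilon\sim N(0,1/16)$, so that $\beta=2$, $\beta_0=0$, and $b=1/32$. Both satisfy (A1), (A2), (8), and (9).

In the first design $X$ is standard normal. Then $a=1/2$ and $R_n^*=n^{-16/17+o(1)}$. By (A.4) below, the deterministic cutoff $t_n$ with $M=n$ achieves this rate. For any cutoff between $\widehat t$ and $\widetilde t$, Theorems 1 and 2 give the rates in Table 1 instead.

TABLE 1: MISE for the normal design, up to factors $n^{o(1)}$.

| $M$ | $n^{1/4}$ | $n^{1/2}$ | $n^{3/4}$ | $n$ | $n^2$ | Error known |
|---|---|---|---|---|---|---|
| MISE | $n^{-1/4}$ | $n^{-1/2}$ | $n^{-1/4}$ | $1$ | $n$ | Exceeds every power of $n$ |

In the second design $X$ has a gamma density with shape parameter $5$. Then $a=0$, $\alpha=5$, and $t_n=4\sqrt{\log n}$. The half-interval rule is consistent in $L^2$ exactly when $M\to\infty$ and $M=o(n/\sqrt{\log n})$. With $M=\lceil n/(\log n)^6\rceil$, its loss is asymptotically equal to the MISE of the optimal kernel. For this design Theorem 4(a) of [8] asks for $M\ge n$. By Theorem 5, every cutoff $\widehat T\ge\widehat t$ is inconsistent in $L^2$ throughout that range.

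These statements are asymptotic. For $q=1$ the limit in (17) is only about $0.0034\lambda$, and we do not claim that our results explain the small differences reported in [8] for $n\le400$.

## Appendix

## Proofs of Theorems

The following regularity conditions are in force throughout, together with (7):

(A1) $f$ is square integrable;

(A2) $E|Y|^\gamma<\infty$ for some $\gamma\in(0,2]$.

The letters $c$ and $C$ denote positive constants that may depend on the laws of $X$ and $\varepsilon$ and may change from line to line.

By (7), the density $f_Y$ is bounded and continuous. If $\beta>1$, then $f_\varepsilon$ is real analytic and hence positive almost everywhere. In that case $f_Y=f*f_\varepsilon$ is positive everywhere.

Put $Z_n(t)=\sqrt n\{\Delta(t)-\phi_Y(t)\}$. Each moment of $|Z_n(t)|$ is bounded uniformly in $n$ and $t$. For $t\in B$ let $x=4(n-1)/(n^2|\Delta|^2)$, so that $4(n-1)/n^2\le x\le1$. The factor multiplying $\Delta$ in (3) then lies between $1-\sqrt x/2$ and $1$. Outside $B$ we have $|\Delta|<2/\sqrt n$. Hence, for all $t$,

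$$\big|\sqrt n\{\widehat\phi_Y(t)-\phi_Y(t)\}-Z_n(t)\big|\le2. \tag{A.1}$$

Lemma 2.1 of Neumann [4] states that $E|W-1/\phi_\varepsilon|^2\le C\min\{|\phi_\varepsilon|^{-2},M^{-1}|\phi_\varepsilon|^{-4}\}$. Together with (4), this gives

$$E|\phi_\varepsilon W-1|^2\le\frac C{1+M|\phi_\varepsilon|^2},\qquad E|W|^2\le\frac C{|\phi_\varepsilon|^2},\qquad |W|^2\le M. \tag{A.2}$$

By Parseval's identity,

$$\pi L(\widehat T)=\int_0^{\widehat T}|\widehat\phi_YW-\phi_f|^2dt+\int_{\widehat T}^\infty|\phi_f|^2dt.$$

Define

$$V=\int_0^{\widehat T}|\widehat\phi_Y-\phi_Y|^2|W|^2dt,\qquad U=\int_0^{\widehat T}|\phi_f|^2|\phi_\varepsilon W-1|^2dt+\int_{\widehat T}^\infty|\phi_f|^2dt.$$

The triangle inequality gives

$$|\sqrt U-\sqrt V|\le\sqrt{\pi L(\widehat T)}\le\sqrt U+\sqrt V. \tag{A.3}$$

By (A.1), (A.2), and the independence of the samples, for deterministic $T$,

$$EU\le C\rho(M)+E\int_{\widehat T}^\infty|\phi_f|^2dt,\qquad E\int_0^T|\widehat\phi_Y-\phi_Y|^2|W|^2dt\le\frac Cn\int_0^T\big(M\wedge|\phi_\varepsilon|^{-2}\big)dt. \tag{A.4}$$

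We also use an averaging principle. Let $w\ge0$ be integrable, and let $F_t$ be jointly measurable events with $P(F_t)\ge p$. The variable $\int w(t)I_{F_t}dt$ is at most $\int w$ and has mean at least $p\int w$. Therefore

$$P\Big\{\int w(t)I_{F_t}\,dt\ge\frac p2\int w(t)\,dt\Big\}\ge\frac p2. \tag{A.5}$$

Below, $G$ denotes a standard complex normal variable, with density $\pi^{-1}e^{-|z|^2}$.

**Lemma A.1.** (i) *For each $t_0>0$ there is $c>0$ such that, for $t\ge t_0$, $1\le M<\infty$, and $z\in\mathbb C$,*

$$P\Big\{|zW(t)-\phi_f(t)|^2\ge\frac{c|\phi_f(t)|^2}{1+M|\phi_\varepsilon(t)|^2}\Big\}\ge c.$$

(ii) *There are $t_*,M_0,c>0$ such that, for $t\ge t_*$, $M_0\le M\le\infty$, and $z\in\mathbb C$,*

$$P\Big\{|zW(t)-\phi_f(t)|\ge\frac{|z-\phi_Y(t)|}{|\phi_\varepsilon(t)|+3M^{-1/2}}\Big\}\ge c.$$

*Proof.* Part (ii) is trivial for $M=\infty$, so let $M$ be finite. Put $\theta=\sqrt M\phi_\varepsilon(t)$ and $Z=\sqrt M\{\widehat\phi_\varepsilon(t)-\phi_\varepsilon(t)\}$. If $|\theta+Z|<1$, then $W=0$ and $|zW-\phi_f|=|\phi_f|$. Otherwise

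$$zW-\phi_f=\frac{\sqrt M(z-\phi_Y)-\phi_fZ}{\theta+Z}. \tag{A.6}$$

For (i), we may assume $\phi_f(t)\ne0$. Put $\zeta=\sqrt M(z-\phi_Y)/\phi_f$. Since $\varepsilon$ has a density, $E|Z|^2=1-|\phi_\varepsilon(t)|^2\ge v_0>0$ for $t\ge t_0$. Thus

$$E|Z-\zeta|^2\ge v_0+|\zeta|^2,\qquad E|Z-\zeta|^4\le C(1+|\zeta|^4).$$

The Paley–Zygmund inequality gives $P\{|Z-\zeta|^2\ge v_0/2\}\ge2p$, where $p>0$ does not depend on $\zeta$, $t$, or $M$. Also $P\{|Z|^2>1/p\}\le p$. So, with probability at least $p$, both $|Z-\zeta|^2\ge v_0/2$ and $|\theta+Z|\le|\theta|+p^{-1/2}$ hold. This proves (i).

For (ii), the required inequality follows from (A.6) whenever $Z$ belongs to

$$\big\{\xi:\ |\xi|\le3,\ \operatorname{Re}\big(\overline{(z-\phi_Y)}\,\phi_f\,\xi\big)\le0,\ |\theta+\xi|\ge1\big\}.$$

This set is a difference of two convex sets and has area at least $7\pi/2$. Hence it contains $G$ with probability at least $7e^{-9}/2$.

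As $t,M\to\infty$, we have $E|Z|^2\to1$ and $EZ^2=\phi_\varepsilon(2t)-\phi_\varepsilon(t)^2\to0$. So $Z\to G$ in law by Lindeberg's theorem. Weak convergence to an absolutely continuous law on $\mathbb R^2$ is uniform over convex Borel sets [15], and (ii) follows. □

**Lemma A.2.** *Let the observations have any law $Q$ with $\int|y|^\gamma dQ\le C_0$. For every interval $J$ of length at most $\ell$, where $\ell\ge3$,*

$$E\sup_{t\in J}\sqrt n\,|\Delta(t)-\phi_Q(t)|\le C\sqrt{\log\ell},$$

*where $C$ depends only on $C_0$ and $\gamma$.*

*Proof.* Symmetrize with independent random signs. Given the observations, the real and imaginary parts of the symmetrized process are sub-Gaussian for the semimetric $d$ defined by

$$d(s,t)^2=\frac1n\sum_j|e^{\mathrm isY_j}-e^{\mathrm itY_j}|^2\le4\min\{1,m_n|s-t|^\gamma\},\qquad m_n=\frac1n\sum_j|Y_j|^\gamma.$$

The interval $J$ is covered by at most $1+\ell(4m_n/r^2)^{1/\gamma}$ balls of radius $r$. Dudley's entropy bound [16, Corollary 2.2.8] bounds the conditional expectation of the supremum by $C\{\log\ell+\log(1+m_n)\}^{1/2}$. Jensen's inequality completes the proof. □

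The next lemma shows that $Z_n$ can be pushed in a prescribed direction, at a cost that is roughly exponential in the length of the frequency interval.

**Lemma A.3.** *Let $\beta>1$, and fix $t_1>0$ and $\vartheta,y_0\in\mathbb R$. There are constants $C_1\ge3$ and $C$ with the following property for all large $n$. Let $t_1\le S<T$, suppose that $\ell=T-S+3\le n^{1/3}$, and put $H=C_1\sqrt{\log\ell}$. Then there is a deterministic continuous function $h$ with*

$$|h|\le2\ \text{ on }\mathbb R,\qquad |h(t)-e^{\mathrm i(\vartheta+ty_0)}|\le\tfrac12\ \text{ on }[S,T],$$

*such that, for $0\le u\le(\log n)^2$, the event*

$$\mathcal E(u)=\Big\{\sup_{S-t_1\le t\le T}|Z_n(t)-uh(t)|\le H\Big\}$$

*has probability at least $\frac14\exp(-Cu^2\ell)$.*

*Proof.* Choose a smooth function $\chi$ with values in $[0,1]$ that equals one on $[S,T]$, is supported in $[S-t_1/2,T+1]$, and satisfies $\int|\chi''|\le C$. Let $v$ be the real function whose Fourier transform is $e^{\mathrm i(\vartheta+ty_0)}\chi(t)$ for $t\ge0$. Then

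$$\int v=0,\qquad \sup|v|+\|v\|^2\le C\ell,\qquad |v(y)|\le C(y-y_0)^{-2}.$$

The last bound follows from two integrations by parts.

Fix $R$, independent of $S$ and $T$, with $\int_{|y-y_0|>R}|v|\le1/4$. Put

$$v_R=v\,I\{|y-y_0|\le R\},\qquad g=v_R-\Big(\int v_R\Big)f_Y,\qquad h=\phi_g.$$

Since $|\int v_R|\le1/4$, we have $|h-\phi_v|\le1/2$. So $h$ has the stated properties. Also $\int g=0$. Since $f_Y$ is bounded away from zero on $[y_0-R,y_0+R]$,

$$|g|\le C\ell f_Y,\qquad \int g^2/f_Y\le C\ell.$$

Now $u\ell/\sqrt n\to0$ uniformly. For large $n$, therefore, $f_Y+ug/\sqrt n$ is a probability density that lies between $f_Y/2$ and $2f_Y$. Call its law $Q$.

We have $Z_n-uh=\sqrt n(\Delta-\phi_Q)$. Lemma A.2 and Markov's inequality give $Q^n(\mathcal E(u))\ge1/2$ if $C_1$ is large enough. By the Cauchy–Schwarz inequality,

$$\frac14\le P(\mathcal E(u))\Big(1+\frac{u^2}n\int\frac{g^2}{f_Y}\Big)^n\le P(\mathcal E(u))\exp(Cu^2\ell).\qquad\square$$

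**Lemma A.4.** *Let $\tau_n\ge1$ satisfy $\sup_{t\ge\tau_n}\sqrt n|\phi_Y(t)|\to0$. For all large $n$,*

$$\int_{30\tau_n}^\infty P(\widetilde t>T)^{1/2}\,dT\le C(e^{-c\tau_n}+n^{-3}).$$

*In particular, $\widetilde t$ is finite almost surely for all large $n$.*

*Proof.* Let $T_0=\pi/(Y_{(n)}-Y_{(1)})$. For $0\le t\le2T_0/3$ we have $|\Delta(t)|\ge\cos(\pi/3)=1/2$. Thus $D\ge2/3$ on $(0,T_0]$ when $n\ge16$, and the grid can be extended to negative $k$ without changing $\widetilde t$. The extended grid meets every interval $[T/q,T]$. Consequently,

$$\widetilde t>T\quad\Longrightarrow\quad|B\cap[0,T]|>\frac T{2q}\ge\frac T3. \tag{A.7}$$

First let $30\tau_n\le T\le n^6$. For large $n$, every $t\in B$ with $t\ge\tau_n$ has $|Z_n(t)|^2\ge3.9$. So (A.7) implies

$$N:=\Big(\int_0^T|Z_n|^2dt\Big)^{1/2}\ge(3.9\times0.3\,T)^{1/2}>1.08\sqrt T,$$

whereas $EN\le\sqrt T$.

We use Bousquet's inequality [17]. Suppose that $N=\sup_g\sum_jg(Y_j)$ over a countable class of centered functions with $|g|\le u_0$ and $nEg(Y)^2\le\sigma^2$. Then

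$$P(N\ge EN+x)\le\exp\Big\{-\frac{x^2}{2\sigma^2+4u_0EN+2u_0x/3}\Big\}.$$

In our case the functions are the centered versions of $n^{-1/2}\operatorname{Re}\int_0^T\psi(t)e^{\mathrm ity}dt$, with $\psi$ in a countable dense subset of the unit ball of $L^2[0,T]$. We may take $u_0=2\sqrt{T/n}$ and, by Parseval's identity, $\sigma^2=2\pi\sup f_Y$. With $x=0.08\sqrt T$ we obtain

$$P(\widetilde t>T)\le\exp\{-c(T\wedge\sqrt n)\}. \tag{A.8}$$

Now let $T>n^6$. For large $n$, (A.7) implies

$$1.3\,T\le n\int_0^T|\Delta|^2dt=T+\frac2n\sum_{i<j}\frac{\sin T(Y_i-Y_j)}{Y_i-Y_j}.$$

Call a pair close if $|Y_i-Y_j|\le10n/T$. The other pairs together contribute at most $T/10$ to the right side, and each close pair contributes at most $2T/n$. Hence there are at least $n/10$ close pairs.

For large $n$, the graph of close pairs therefore contains a forest with six edges. There are at most $n^{12}$ such forests. Integrating out one leaf at a time shows that each occurs with probability at most $(Cn/T)^6$. Thus

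$$P(\widetilde t>T)\le Cn^{18}T^{-6}\le CT^{-3}. \tag{A.9}$$

Integrating the square roots of (A.8) and (A.9) proves the lemma. □

*Proof of Theorem 1.* For every cutoff,

$$\pi L(\widehat T)\ge\int_0^\infty\min\{|\widehat\phi_YW-\phi_f|^2,|\phi_f|^2\}\,dt.$$

Choose $t_0>0$ so that $|\phi_f|\ge1/2$ and $|\phi_\varepsilon|\ge1/2$ on $[0,2t_0]$. The range $t\ge t_0$ then carries at least a fixed fraction of the integral defining $\rho(M)$. Condition on $Y_1,\ldots,Y_n$, and apply Lemma A.1(i) with $z=\widehat\phi_Y(t)$, followed by (A.5). This proves (11), which is trivial for $M=\infty$. The argument is valid for every $\beta>0$ and every cutoff.

To prove (12), put $\tau=(b^{-1}\log K)^{1/\beta}$ and $T=4\tau$. In case (b), take $t_1,\vartheta,y_0$ from (8). In case (a), take $\vartheta=y_0=0$ and any $t_1>0$ such that $\phi_Y$ has no zero on $[0,t_1]$. We take $K_0\ge M_0$ so large that $\tau\ge\max(t_1,t_*)$ and

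$$|\phi_\varepsilon(t)|\le K^{-1/2}\qquad(t\ge\tau). \tag{A.10}$$

Since $T\le Cn^{1/4}$, Lemma A.3 applies with $S=t_1$.

Suppose that $8H\le u\le(\log n)^2$ and that $\mathcal E(u)$ occurs. On $[0,t_1]$ we have $\sqrt n|\Delta|\ge c\sqrt n-2u-H\ge2$, so $[0,t_1]\subset B$. On $[S,T]$ we have $|Z_n|\ge u/2-H\ge3H$. By (A.1),

$$\sqrt n\,|\widehat\phi_Y(t)-\phi_Y(t)|\ge1\qquad(S\le t\le T). \tag{A.11}$$

We now choose $u$ so that $\mathcal E(u)$ forces $\widehat T\ge T$.

In case (b), take $u=8H$. By (8),

$$\operatorname{Re}\{e^{-\mathrm i(\vartheta+ty_0)}\sqrt n\Delta(t)\}\ge u/2-H\ge2\qquad(S\le t\le T). \tag{A.12}$$

Thus $[0,T]\subset B$ and $\widehat T\ge\widehat t\ge T$.

In case (a), the shift $uh$ might cancel $\sqrt n\phi_Y$ at many frequencies. We avoid this by trying several shifts. Put $j_0=\lceil3\log(T/t_1)\rceil$ and

$$A_j=\{t\in[t_1,T]:|\sqrt n\phi_Y(t)+8jHh(t)|<2H\},\qquad1\le j\le j_0.$$

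These deterministic sets are disjoint, because $|h|\ge1/2$ on $[t_1,T]$. Hence some $j$ satisfies $\int_{A_j}t^{-1}dt\le1/3$. For this $j$,

$$|A_j\cap[0,s]|\le s/3\qquad\text{for every }s>0.$$

Take $u=8jH$. On $\mathcal E(u)$, every $t\in[t_1,T]\setminus A_j$ has $\sqrt n|\Delta(t)|\ge H\ge2$. Therefore $D(s)\ge2/3$ for all $s\in(0,T]$, and $\widehat T\ge\widetilde t\ge T$.

In both cases $u\le C(\log T)^{3/2}\le(\log n)^2$ for large $n$, and

$$P(\mathcal E(u))\ge\tfrac14\exp\{-CT(\log T)^3\}. \tag{A.13}$$

Condition on a sample in $\mathcal E(u)$. Since $M\ge K$, Lemma A.1(ii), (A.10), and (A.11) show that, for each $t\in[\tau,T]$,

$$|\widehat\phi_Y(t)W(t)-\phi_f(t)|^2\ge\frac K{16n}$$

with conditional probability at least $c$. By (A.5), $L(\widehat T)\ge c\tau K/n$ with conditional probability at least $c$. For large $K_0$ we have $c\tau\ge1$, and (12) follows from (A.13).

Because $\beta>1$, the right side of (12) is $K^{-o(1)}$. For $M\ge\sqrt n$, use (12) with $K=\sqrt n$. For $M<\sqrt n$, use (11) and $\rho(M)\ge c/M$. This proves the first part of (13). The second part is (12) with $K=n$. □

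*Proof of Theorem 2.* We begin with estimates that hold for every $\beta>0$. By (7) and (9), for each $\eta\in(0,1)$ there is $\eta'>0$ such that, for large $n$,

$$\inf_{0\le t\le(1-\eta)t_n}\sqrt n|\phi_Y(t)|\ge n^{\eta'},\qquad \sup_{t\ge(1+\eta)t_n}\sqrt n|\phi_Y(t)|\le n^{-\eta'}. \tag{A.14}$$

Changing one observation changes $\sup_{[0,t_n]}|Z_n|$ by at most $2/\sqrt n$. By the bounded differences inequality, this supremum exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. Together with Lemma A.2 and (A.14), this gives, for large $n$,

$$P\{\widehat t<(1-\eta)t_n\}\le\exp(-n^{\eta'}). \tag{A.15}$$

Since $\eta$ is arbitrary, (9) and (A1) imply

$$E\int_{\widehat t}^\infty|\phi_f|^2dt\le n^{-a/(a+b)+o(1)}. \tag{A.16}$$

Next put $s_M=\{\log M/(2b)\}^{1/\beta}$. On $[0,s_M]$ the integrand of $\rho(M)$ is at most $M^{-1+o(1)}\exp\{2(b-a)t^\beta\}$. The integral over $[s_M,\infty)$ is at most $M^{-a/b+o(1)}$. In the other direction, the interval $[s_M,s_M+1]$ contributes $M^{-a/b+o(1)}$, and $\rho(M)\ge c/M$.

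Similarly, the integrand of $R_n^*$ is at most $\min\{|\phi_f|^2,\,2/(n|\phi_\varepsilon|^2)\}$, and it equals $n^{-a/(a+b)+o(1)}$ on $[t_n,t_n+1]$. Splitting that integral at $t_n$, we conclude that

$$\rho(M)=M^{-(1\wedge(a/b))+o(1)},\qquad R_n^*=n^{-a/(a+b)+o(1)}. \tag{A.17}$$

For the upper bound in (14), use (A.1), the bound $|W|^2\le M$, the Cauchy–Schwarz inequality, and Lemma A.4 with $\tau_n=2t_n$. Since $\widehat T\le\widetilde t$,

$$EV\le\frac Mn\int_0^\infty E\big[(|Z_n(t)|+2)^2I\{\widetilde t>t\}\big]dt\le\frac{CM}n\int_0^\infty P(\widetilde t>t)^{1/2}dt\le\frac{CMt_n}n. \tag{A.18}$$

By (A.4) and (A.16), $EU\le C\rho(M)+n^{-a/(a+b)+o(1)}$. Comparing $M$ with $n^{b/(a+b)}$ shows that

$$n^{-a/(a+b)}\le\max\{M^{-a/b},M/n\}.$$

The upper bound now follows from (A.3) and (A.17). The lower bound follows from (11), (A.17), and (12) with $K=M$.

For (15), put $K=n^{1-\nu}$. If $M\ge K$, then (12) gives $E\,L(\widehat T)\ge n^{-\nu-o(1)}$. If $M<K$, then (11) gives $E\,L(\widehat T)\ge c\rho(K)=n^{-\nu+o(1)}$. By (14), the choice $M=\lceil K\rceil$ attains this rate. □

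*Proof of Remark 3.* By (A.4), (A.16), and (A.17), $EU\le n^{-1+b/(a+b)+o(1)}$. By (A.4), the part of $EV$ from $[0,60t_n]$ is at most $n^{-1+60^\beta b/(a+b)+o(1)}$. As in (A.18), Lemma A.4 bounds the remaining part by $C(e^{-ct_n}+n^{-3})$. This is $O(n^{-3})$, because $t_n/\log n\to\infty$ when $\beta<1$. Now apply (A.3). □

*Proof of Theorem 4.* Since $a=0$, (A.14) also holds with $\phi_\varepsilon$ in place of $\phi_Y$. Put

$$\xi_n(t)=\frac{n\Delta(t)}{\sqrt{n-1}},\qquad \omega(z)=\frac z2\Big(1+\sqrt{1-4/|z|^2}\Big)I\{|z|\ge2\}.$$

Then $B=\{|\xi_n|\ge2\}$ and $\widehat\phi_Y=\omega(\xi_n)/\sqrt{n-1}$.

We first prove a law of large numbers over frequencies. Let $\Psi$ be a Borel function, continuous almost everywhere, with $0\le\Psi(z,z')\le C(1+|z|^2)$. Suppose that $M\to\infty$ and $M\le n$. We claim that, for $1<x<y$,

$$\frac1{t_n}\int_{xt_n}^{yt_n}\Psi\big(\xi_n(t),\sqrt M\,\widehat\phi_\varepsilon(t)\big)\,dt\xrightarrow{P}(y-x)\,E\Psi(G,G'), \tag{A.19}$$

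where $G'$ is an independent copy of $G$. If $\Psi$ depends only on $z$, no condition on $M$ is needed.

Fix distinct $s,s'\in[x,y]$, and consider $\xi_n$ and $\sqrt M\widehat\phi_\varepsilon$ at the frequencies $st_n$ and $s't_n$. Their means tend to zero by (A.14). Both $\phi_Y$ and $\phi_\varepsilon$ tend to zero at $(s\pm s')t_n$, $2st_n$, and $2s't_n$. By Lindeberg's theorem, the four variables converge jointly to independent copies of $G$. Their eighth moments are bounded uniformly in $s,s'\in[x,y]$. Dominated convergence in $(s,s')$ now shows that the mean of the left side of (A.19) tends to the right side, and that its variance tends to zero. This proves (A.19). By monotonicity, the convergence is uniform for $y$ in bounded sets.

Take $\Psi=I\{|z|\ge2\}$, which has mean $e^{-4}$. Combining (A.19) with (A.15), and letting $x\downarrow1$ and $\eta\downarrow0$, we obtain

$$\frac{|B\cap[0,yt_n]|}{t_n}\xrightarrow{P}(y\wedge1)+e^{-4}\max(y-1,0),$$

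uniformly for bounded $y\ge0$. The limit exceeds $y/2$ for $0<y<\kappa$ and is smaller than $y/2$ for $y>\kappa$. By (A.15), $D=1$ on $(0,t_n/2]$ with probability tending to one. Since consecutive grid points have ratio $q$,

$$\kappa-o_P(1)\le\widetilde t/t_n\le q\kappa+o_P(1). \tag{A.20}$$

By (A.4) and (A.20), $V=O_P(Mt_n/n)$ for finite $M$, and $U\xrightarrow{P}0$ whenever $M\to\infty$. With (A.3), this proves sufficiency in (a).

If $M$ is bounded along a subsequence, then (11) excludes consistency. Suppose instead that $Mt_n/n\ge\lambda>0$ along a subsequence. Put $B'=B\cap[3t_n/2,2t_n]$. Since $\kappa>2$, with probability tending to one we have $\widetilde t\ge2t_n$ and $|B'|\ge ct_n$.

On $B'$ we have $|\widehat\phi_Y|\ge(n-1)^{-1/2}$. By (A.14), it follows that $|\widehat\phi_Y-\phi_Y|\ge1/(2\sqrt n)$ and $|\phi_\varepsilon|\le n^{-1/2}$ there. Apply Lemma A.1(ii) and (A.5) conditionally on $Y_1,\ldots,Y_n$. For large $n$ in the subsequence,

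$$P\{L(\widetilde t)\ge c\,t_n(M\wedge n)/n\}\ge c.$$

This again excludes consistency and completes the proof of (a).

For (b), suppose that $Mt_n/n\to\lambda\in(0,\infty)$. Split the integral defining $V$ at $(1\pm\eta)t_n$. By (A.4) and (A.14), the first part has mean tending to zero, and the second has mean at most $C\eta Mt_n/n$.

In the third part, $\phi_Y$ can be omitted at a cost $o_P(1)$, by (A.14), (A.20), and $|W|^2\le M$. Apply (A.19) with

$$\Psi(z,z')=|\omega(z)|^2|z'|^{-2}I\{|z'|\ge1\}.$$

Since $|G|^2$ is standard exponential, $E\Psi(G,G')=r_0r_1$. The third part therefore equals

$$\lambda r_0r_1(\widetilde t/t_n-1-\eta)+o_P(1).$$

Letting $\eta\downarrow0$ and using (A.3) proves (17).

For (c), put $b_n=\int_{t_n}^\infty|\phi_f|^2dt$, which is asymptotic to a positive multiple of $t_n^{1-2\alpha}$. Then $V=O_P(Mt_n/n)=o_P(b_n)$.

Fix $\eta\in(0,1/2)$. With probability tending to one, $\widetilde t>(1+\eta)t_n$. By (A.2), (A.14), and $M=n^{1-o(1)}$,

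$$E\int_0^{(1+\eta)t_n}|\phi_f|^2|\phi_\varepsilon W-1|^2dt\le o(b_n)+C\eta b_n.$$

For $t\ge(1+\eta)t_n$ we have $|\phi_\varepsilon W|\le n^{-\eta'}$. So the integrand of $U$ is $|\phi_f|^2(1+o(1))$ there, uniformly and on both sides of $\widetilde t$. Letting $\eta\downarrow0$ gives $U/b_n\xrightarrow{P}1$.

Finally, the factor multiplying $|\phi_f|^2$ in the integrand of $\pi R_n^*$ lies in $[0,1]$. By (A.14), it is $O(n^{-2\eta'})$ below $(1-\eta)t_n$ and $1-o(1)$ above $(1+\eta)t_n$. Hence $\pi R_n^*/b_n\to1$, and (c) follows from (A.3). □

*Proof of Theorem 5.* Here $a=0$ and $\exp(bt_n^\beta)=\sqrt n$. Since $\beta>1$, the differences $|(t_n\pm1)^\beta-t_n^\beta|$ grow like a positive power of $\log n$. By (7) and the lower bound on $|\phi_f|$,

$$\inf_{0\le t\le t_n-1}\frac{\sqrt n|\phi_Y(t)|}{\log n}\to\infty,\qquad \sup_{t\ge t_n+1}\sqrt n|\phi_\varepsilon(t)|\to0,\qquad \frac1n\int_0^{t_n-1}\frac{dt}{|\phi_\varepsilon|^2}\to0. \tag{A.21}$$

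Lemma A.2 then gives $P(\widehat t\ge t_n-1)\to1$.

Suppose that $L(\widehat T)\xrightarrow{P}0$. By (11), $M\to\infty$. Apply Lemma A.3 with $[S,T]=[t_n-1,t_n+2]$, $u=8H$, and the parameters in (8). Now $\ell=6$, so $P(\mathcal E(u))\ge c$.

On $\mathcal E(u)$, (A.11) and (A.12) hold as before. Hence, with probability at least $c-o(1)$, we have $\widehat T\ge\widehat t\ge t_n+2$ and $\sqrt n|\widehat\phi_Y-\phi_Y|\ge1$ on $[t_n+1,t_n+2]$. Condition on such a sample, and use Lemma A.1(ii), (A.5), and (A.21). For large $n$ we obtain

$$P\{L(\widehat T)\ge c(M\wedge n)/n\}\ge c.$$

Therefore $M=o(n)$.

For the converse, we first show that $\widehat t\le t_n+O_P(1)$. Fix an integer $k\ge1$, and put $s_j=t_n+jk$ for $1\le j\le k$. For large $n$, the event $\widehat t>t_n+k^2$ implies

$$\frac1k\sum_{j=1}^k|Z_n(s_j)|^2\ge3.9.$$

The left side has mean at most one. Expanding fourth moments gives

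$$\operatorname{Cov}\big(|Z_n(s)|^2,|Z_n(t)|^2\big)=\big|EZ_n(s)\overline{Z_n(t)}\big|^2+\big|EZ_n(s)Z_n(t)\big|^2+O(n^{-1}),$$

uniformly in $s$ and $t$. For distinct points $s_i$ and $s_j$, both expectations on the right have modulus at most $2\sup_{t\ge k}|\phi_Y(t)|$. By Chebyshev's inequality,

$$\limsup_{n\to\infty}P(\widehat t>t_n+k^2)\le\frac Ck+C\sup_{t\ge k}|\phi_Y(t)|^2,$$

which tends to zero as $k\to\infty$.

Now take $\widehat T=\widehat t$, and split the integral defining $V$ at $t_n-1$. By (A.4) and (A.21), $V=o_P(1)+O_P(M/n)$. Also $U\xrightarrow{P}0$, because $M\to\infty$ and $\widehat t\xrightarrow{P}\infty$. Since $M=o(n)$, (A.3) gives $L(\widehat t)\xrightarrow{P}0$. □
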